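# A Short Proof That Lifting Regularizes Bilevel Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatz, Leyffer, Schlöder, and Bock lift a bilevel nonlinear program by giving each lower-level inequality a free right-hand side, chosen by the upper level. They show that the resulting mathematical program with complementarity constraints (MPCC) satisfies MPCC-LICQ at every feasible point where the lower level satisfies the linear independence constraint qualification (LICQ) and a strong second-order condition (SSOC). We prove this theorem by computing three partial derivatives of one scalar function. The proof invokes no auxiliary result, and it shows that the LICQ hypothesis can be deleted. The same computation gives a necessary and sufficient condition for MPCC-LICQ of the lifted problem.

**Key words.** bilevel optimization, lifting, complementarity constraints, constraint qualifications, second-order conditions.

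**AMS subject classifications.** 90C30, 90C33, 90C46

## 1. Introduction

The subject of this note is the lifted bilevel program

$$
\begin{array}{lll}
\underset{x,y,w}{\text{minimize}} & F(x,y)+\pi P(w) & \\
\text{subject to} & \underset{y}{\text{minimize}} & f(x,y)\\
& \text{subject to} & h(x,y)\ge w,
\end{array}
\tag{1.1}
$$

introduced by Hatz, Leyffer, Schlöder, and Bock [4]. Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $w\in\mathbb R^k$, and the functions $f$ and $h=(h_1,\dots,h_k)$ are of class $C^2$. The original bilevel program corresponds to $w=0$, and the penalty $\pi P(w)$ serves to push $w$ toward this value. Only the constraints matter in what follows.

Put $\mathcal L(x,y,z):=f(x,y)-z^Th(x,y)$. The lower-level Lagrangian of (1.1) is $\mathcal L+z^Tw$, which has the same $y$-derivatives as $\mathcal L$. Substituting the Karush–Kuhn–Tucker (KKT) conditions for the lower level therefore gives the MPCC

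$$
\begin{array}{ll}
\underset{x,y,z,w}{\text{minimize}} & F(x,y)+\pi P(w)\\
\text{subject to} & \nabla_y\mathcal L(x,y,z)=0\\
& 0\le z\ \perp\ h(x,y)-w\ge 0.
\end{array}
\tag{1.2}
$$

The main theorem of [4], Theorem 2.1 there, states that lower-level LICQ and SSOC at a feasible point of (1.2) imply MPCC-LICQ at that point. The proof in [4], which is the only one known to us, divides the active Jacobian into eight groups of rows and five groups of columns and selects a square submatrix. It then computes a Schur complement and appeals to the nonsingularity of the lower-level KKT matrix. LICQ is needed for this last step.

Our proof avoids the KKT matrix altogether. The submatrix in [4] uses $w_i$ only when both sides of the $i$th complementarity constraint vanish. We use every $w_i$, which removes all the constraints $h_i-w_i$ from a linear dependence at once. What remains is a null vector of the Hessian lying in the subspace where SSOC makes the Hessian positive definite.

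The two ingredients have precedents. In [4, Section 3], the identity block contributed by lifting variables is used for a different reformulation, in which all constraints other than the complementarity constraints are lifted. That result does not cover (1.2), whose stationarity equation is not lifted. Obtaining full rank from free parameters is also the idea behind ample parameterization [2]. Testing a null vector against the Hessian is the familiar step in the textbook proof that KKT matrices are nonsingular [5, Lemma 16.1]. Our contribution is the observation that these two steps alone prove the theorem, and do so without LICQ.

Other work on MPCC-LICQ for KKT reformulations includes the genericity analyses [1, 7]. Gfrerer and Ye [3, Section 3] show that MPCC-LICQ fails if the lower-level multiplier is not unique and the lower-level constraints do not depend on the upper-level variables. The constraints in (1.1) depend on $w$, so this obstruction does not apply.

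Section 2 contains the definitions, an example, the complete proof, and an exact criterion for MPCC-LICQ. Section 3 applies the same argument to the variants of (1.2) that [4] discusses outside its theorem.

## 2. MPCC-LICQ from SSOC Alone

We first fix notation and recall the three conditions used in [4]. Let $v^*=(x^*,y^*,z^*,w^*)$ be feasible for (1.2), and write

$$
H:=\nabla^2_{yy}\mathcal L(x^*,y^*,z^*),\qquad a_i:=\nabla_yh_i(x^*,y^*),
$$

$$
\mathcal Z_1:=\{i\mid z_i^*=0\},\qquad \mathcal Z_2:=\{i\mid h_i(x^*,y^*)=w_i^*\}.
$$

By complementarity, every index with $z_i^*>0$ belongs to the lower-level active set $\mathcal Z_2$.

**Definition 2.1.** *The lower level satisfies* LICQ *at $v^*$ if the vectors $a_i$, $i\in\mathcal Z_2$, are linearly independent.*

**Definition 2.2.** *The lower level satisfies* SSOC *at $v^*$ if $p^THp>0$ for every nonzero $p$ in*

$$
\mathcal T:=\{p\in\mathbb R^m\mid a_i^Tp=0\ \text{ whenever } z_i^*>0\}.
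$$

**Definition 2.3.** *Problem* (1.2) *satisfies* MPCC-LICQ *at $v^*$ if the gradients at $v^*$, with respect to $(x,y,z,w)$, of the functions*

$$
\frac{\partial\mathcal L}{\partial y_j}\quad(j=1,\dots,m),\qquad z_i\quad(i\in\mathcal Z_1),\qquad h_i-w_i\quad(i\in\mathcal Z_2)
\tag{2.1}
$$

*are linearly independent.*

The functions (2.1) are exactly the active constraints of the relaxed nonlinear program [4, (2.13)], so Definition 2.3 agrees with the definition used there.

### 2.1. An Example without LICQ

Take $n=m=1$, $f(x,y)=\tfrac12(y-x)^2$, and the repeated constraint $h_1=h_2=y$. The point $x^*=-1$, $y^*=0$, $z^*=(1,0)$, $w^*=(0,0)$ is feasible for (1.2). SSOC holds because $H=1$, while LICQ fails because $a_1=a_2$. The functions (2.1) are

$$
y-x-z_1-z_2,\qquad z_2,\qquad y-w_1,\qquad y-w_2 .
$$

Each of the last two contains a variable that occurs nowhere else, so neither can take part in a linear dependence. The first two are independent, since only the first contains $y$. Hence MPCC-LICQ holds. The general proof eliminates the coefficients in the same order.

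### 2.2. Proving MPCC-LICQ

The following statement is [4, Theorem 2.1] with the LICQ hypothesis removed.

**Theorem 2.1.** *Let $v^*$ be a feasible point of* (1.2) *at which the lower level satisfies SSOC. Then* (1.2) *satisfies MPCC-LICQ at $v^*$.*

*Proof.* Every linear combination of the functions (2.1) has the form

$$
\Phi=\lambda^T\nabla_y\mathcal L+\mu^Tz+\nu^T(h-w),\qquad\text{with } \mu_i=0 \text{ whenever } z_i^*>0.
\tag{2.2}
$$

Suppose that $\nabla\Phi(v^*)=0$. Differentiating with respect to $w$, $y$, and $z_i$ gives

$$
\nu=0,\qquad H\lambda+\sum_i\nu_ia_i=0,\qquad \mu_i=a_i^T\lambda\quad(i=1,\dots,k).
\tag{2.3}
$$

The first two equations give $H\lambda=0$, and the third gives $\lambda\in\mathcal T$. Since $\lambda^TH\lambda=0$, SSOC forces $\lambda=0$. The third equation then gives $\mu=0$, so all coefficients vanish. □

### 2.3. Characterizing MPCC-LICQ

The proof does not use the derivative with respect to $x$. Including it yields an exact criterion. Let $M\in\mathbb R^{n\times m}$ have the entries $M_{lj}=\partial^2\mathcal L/\partial x_l\partial y_j$, evaluated at $v^*$.

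**Corollary 2.1.** *Problem* (1.2) *satisfies MPCC-LICQ at a feasible point $v^*$ if and only if*

$$
\mathcal T\cap\ker H\cap\ker M=\{0\}.
\tag{2.4}
$$

*Proof.* When $\nu=0$, we have $\nabla_x\Phi(v^*)=M\lambda$. By (2.3), the equation $\nabla\Phi(v^*)=0$ is therefore equivalent to $\nu=0$, $H\lambda=0$, $M\lambda=0$, and $\mu_i=a_i^T\lambda$ for all $i$. This $\mu$ meets the restriction in (2.2) exactly when $\lambda\in\mathcal T$. Thus $(\lambda,\mu,\nu)\mapsto\lambda$ is an isomorphism from the space of linear dependences onto the left-hand side of (2.4). □

**Remark 2.1.** Unlike LICQ, SSOC cannot simply be deleted from [4, Theorem 2.1]. Take $f=y^4$, $h=y+1$, and $v^*=0$. Then $y^*=0$ is the unique lower-level minimizer, and LICQ holds because no constraint is active. However, $\mathcal T=\mathbb R$ and $H=M=0$, so (2.4) fails.

## 3. Including Additional Constraints

The authors of [4] also mention lower-level equations, upper-level constraints on $x$, and the bounds $w\ge0$. We show that the same argument covers these variants. Nothing in this section is needed for Theorem 2.1.

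Extend (1.2) by any of the following.

- **Lower-level equations** $g(x,y)=0$ of class $C^2$, which are not lifted. Their multipliers $u$ become free variables of the MPCC, and now $\mathcal L=f-z^Th-u^Tg$. With $b_j:=\nabla_yg_j(x^*,y^*)$, the conditions $b_j^Tp=0$ are added to the definition of $\mathcal T$.
- **Upper-level constraints** $G_l(x)=0$ or $G_l(x)\ge0$ of class $C^1$.
- **Restrictions on the lifting**, namely one constraint $w_i=0$ or $w_i\ge0$ for each of some indices $i$. Let $\mathcal B$ be the set of indices for which such a constraint is present and active.

For MPCC-LICQ, the list (2.1) is enlarged by all $g_j$, the active $G_l$, and the $w_i$ with $i\in\mathcal B$.

**Proposition 3.1.** *The extended problem satisfies MPCC-LICQ at every feasible point where SSOC holds and*

(i) *$z_i^*>0$ for all $i\in\mathcal B\cap\mathcal Z_2$;*

(ii) *the vectors $a_i$, $i\in\mathcal B\cap\mathcal Z_2$, together with all $b_j$, are linearly independent;*

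(iii) *the gradients of the active $G_l$ are linearly independent.*

*Proof.* Suppose that the gradient of $\Phi+\eta^Tg+\gamma^TG+\xi^Tw$ vanishes, where the coefficients of inactive constraints are zero. The $w$-derivative gives $\nu=\xi$, so $\nu$ is supported on $\mathcal B\cap\mathcal Z_2$. The $z$- and $u$-derivatives give $\mu_i=a_i^T\lambda$ and $b_j^T\lambda=0$, so $\lambda\in\mathcal T$. The $y$-derivative gives

$$
H\lambda+\sum_{i\in\mathcal B\cap\mathcal Z_2}\nu_ia_i+\sum_j\eta_jb_j=0.
\tag{3.1}
$$

By (i) and $\lambda\in\mathcal T$, both sums are orthogonal to $\lambda$. Hence $\lambda^TH\lambda=0$, and SSOC gives $\lambda=0$ and then $\mu=0$. Now (3.1) and (ii) give $\eta=0$ and $\xi=\nu=0$. The $x$-derivative reduces to $\sum_l\gamma_l\nabla G_l(x^*)=0$, so $\gamma=0$ by (iii). □

**Remark 3.1.** Lower-level LICQ implies (ii), and (i) says that $\mathcal B$ is disjoint from the biactive set $\mathcal D:=\mathcal Z_1\cap\mathcal Z_2$. Also, imposing $w_i=0$ has the same effect on linear independence as deleting the variable $w_i$. Under lower-level LICQ, SSOC, and (iii), we therefore recover three facts stated or implicit in [4]:

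1. It suffices to lift the constraints indexed by $\mathcal D$.
2. The bounds $w\ge0$ preserve MPCC-LICQ if $w_i^*>0$ for all $i\in\mathcal D$.
3. No lifting is needed if $\mathcal D=\emptyset$. For this case, [4, Remark 2.1] also refers to [6].

## 4. Conclusion

When every lower-level inequality has its own free lifting variable, SSOC alone implies MPCC-LICQ at a feasible point of (1.2). The whole proof is contained in (2.3): the lifting variables eliminate $\nu$, SSOC eliminates $\lambda$, and $\mu$ is determined by $\lambda$. Independence assumptions on the lower-level gradients enter only for constraints that are not lifted or whose lifting variable is fixed or at a bound.
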